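# The Number of Separable Tests Needed for Whole-Genome Signal Region Detection in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed binary and re-search (dBiRS) algorithm of Wang, Zhang and Yao locates genetic signal regions by a sequence of infinity-norm tests. We determine how far the trade-off between its power and its number of tests can be improved, in a Gaussian model for $p$ marginal scores. We consider $p^{o(1)}$ well-separated regions of length at least $p^\gamma$, $0<\gamma<1$. Within a region, every $d$ consecutive variants include one with absolute mean at least $\sqrt{2r\log p}$, where $\log p\ll d=p^{o(1)}$. A procedure may adaptively evaluate sums or maxima of arbitrary single-variant transformations, each with $p^{o(1)}$ bits of precision. The optimal exponent of $p$ in the number of tests needed for consistent detection is $(1-2\gamma-2r)_+$ if $r\le\gamma$, and $\{1-(\sqrt\gamma+\sqrt r)^2\}_+$ if $r\ge\gamma$. With maxima alone, the second formula holds for all $r$. These exponents hold for every boundedly banded correlation matrix with eigenvalues bounded away from zero, and for correlations $(1+|i-j|)^{-\rho}$ with $\rho>1/2$. The lower bound allows the procedure to know the correlation matrix. A block-wise binary search with exceedance counts attains it without knowing that matrix, $\gamma$ or $r$.

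*Keywords:* binary search, information complexity, linkage disequilibrium, minimax lower bound, signal detection

## 1 Introduction

Sequencing studies record millions of variants whose individual effects are often too small to detect. Set-based methods pool the marginal scores of many variants. Examples are burden tests (Madsen and Browning 2009), SKAT (Wu et al. 2011) and Cauchy combinations (Liu and Xie 2020). When the relevant sets are unknown, these tests must be combined with a search. The scan methods of Jeng et al. (2010) and Li et al. (2022) evaluate about $p$ statistics per window length. Coarse multiscale grids reduce this to $p^{1-\gamma+o(1)}$ for regions of length at least $p^\gamma$ (Arias-Castro et al. 2005; Kovács et al. 2020).

Zhang et al. (2023) proposed the binary and re-search (BiRS) algorithm and compared it with scans by counting tests. Wang et al. (2025) extended it to regression scores and distributed computation, obtaining dBiRS. Their guarantee needs signals of size $\sqrt{\log p}$ times a large constant. This raises two questions. How weak can the signals be for a given number of tests? Would another statistic do better than the infinity norm?

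The closest lower bounds we know concern communication and memory. Braverman et al. (2016) treat distributed sparse Gaussian means with weak signals. Amiraz et al. (2021) give protocols at strength $\sqrt{2r\log p}$ and leave their optimality open. Lovett and Zhang (2023) obtain nearly sharp bounds for finding a repeated symbol in a random stream. Garg et al. (2026) treat general planted structures, but their bound loses a factor equal to the supremum of the likelihood ratio, which here is a power of $p$ even after truncation. All of these models have independent observations under the null, whereas linkage disequilibrium (LD) couples neighboring scores. Correlation can change sparse detection boundaries (Hall and Jin 2010), so its effect has to be determined.

In this paper we answer both questions for Gaussian scores, regions of polynomial length and finite-precision *separable* tests. These are defined in Section 2.1, and the conditions on LD are given in Section 2.3. Let

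$$
a_\infty(\gamma,r)=(\sqrt\gamma+\sqrt r)^2,\qquad
a(\gamma,r)=\begin{cases}2\gamma+2r,& r\le\gamma,\\ a_\infty(\gamma,r),& r\ge\gamma.\end{cases}
$$

The optimal exponent for the number of tests is $(1-a)_+$, and it is $(1-a_\infty)_+$ if only maxima are used. Thus the infinity norm has the optimal exponent when $r\ge\gamma$. It costs a polynomial factor when $r<\gamma$ and $a_\infty<1$. The curve $a=1$ is the boundary of Ingster (1997) and Donoho and Jin (2004) for $p^\gamma$ *scattered* signals in independent noise. With $p^{o(1)}$ separable tests, neither the contiguity of the region nor knowledge of the LD moves that boundary.

The lower bound builds on the Hellinger inequalities of Bar-Yossef et al. (2004) and Jayram (2009), and on a Fisher information bound of the kind in Barnes et al. (2020). Like Lovett and Zhang (2023), we hide one signal in each of several groups of unequal size. The new steps are to let each group's size depend on the realized value of its signal, and to separate each causal variant from its LD neighbors. The algorithm combines the counts used in higher criticism with the dyadic search used for heavy hitters (Cormode and Muthukrishnan 2005).

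Section 2 presents the model and the algorithm. Section 3 applies the results to dBiRS, and Section 4 discusses their limits. The theorems are stated in the Appendix and proved in the Supplementary Material that follows it.

## 2 Detection with a budget of tests

### 2.1 Signal regions and separable tests

The standardized marginal scores are

$$U=\theta+Z,\qquad Z\sim\mathcal N(0,\Sigma),$$

where $\Sigma$ is a $p\times p$ correlation matrix. We let $p\to\infty$ through powers of two. Write $\omega=\sqrt{2\log p}$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

Fix $0<\gamma<1$, $r>0$, and positive integer sequences $d=p^{o(1)}$ and $\bar\ell=p^{o(1)}$ with $d/\log p\to\infty$. Call variant $j$ *strong* if $|\theta_j|\ge\sqrt r\,\omega$. The class $\Theta(\gamma,r)$ consists of vectors $\theta$, together with disjoint intervals $I_1^*,\dots,I_\ell^*$, $1\le\ell\le\bar\ell$, such that:

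1. $\theta$ vanishes outside $I^*=\bigcup_iI_i^*$;
2. each region has length at least $p^\gamma$, and the gaps between regions are at least $L_{\max}=\max_i|I_i^*|$;
3. any $d$ consecutive variants of a region include a strong one.

Requirements 2 and 3 are modeled on conditions (e) and (c) of Wang et al. (2025), with $d$ in the role of their segment length $2^s$.

The Jaccard index is $\mathcal J(A,A')=|A\cap A'|/|A\cup A'|$. Let $\hat I$ be the union of the reported regions. Following Wang et al., we call a procedure *consistent* if all true regions are matched by reported regions with Jaccard index tending to one, and $|\hat I\setminus I^*|/|I^*|\to0$. Both limits are in probability, uniformly over $\Theta(\gamma,r)$.

A *separable test with $b$ bits* returns

$$T=g_1(U_1)\oplus g_2(U_2)\oplus\cdots\oplus g_p(U_p).$$

Here $\oplus$ is a commutative and associative operation, with an identity, on a set of at most $2^b$ elements. The $g_j$ are arbitrary measurable maps into that set. The test is of *maximum type* if the set is totally ordered and $\oplus$ is the maximum.

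Taking $g_j$ constantly equal to the identity element omits variant $j$, so arbitrary variant sets and weights are allowed. Burden, SKAT, Q-SCAN and Cauchy statistics are each a function of one such test, once their summands are stored in fixed-point form. An exceedance count needs $\lceil\log_2(p+1)\rceil$ bits. Some precision limit is necessary, since one exact real sum could encode all the scores.

A *procedure* sees $U$ only through such tests. It may choose each test using earlier answers and independent randomness, and it may do unlimited computation between tests.

### 2.2 Detection with exceedance counts

The algorithm needs $d$ and a constant $M\ge\max_i\sum_j\Sigma_{ij}^2$. Define

$$N(J,t)=\#\{j\in J:|U_j|>t\},\qquad q_t=2\bar\Phi(t),$$

$$h=\lceil\log p/\log d\rceil,\qquad t_0=\{12\sqrt{M/h}\,\log p\}^{1/2}.$$

Let $w$ be the power of two in $[2hd,4hd)$. Then $w=p^{o(1)}$, and $t_0=o(\omega)$ because $h\to\infty$. Divide the genome into *cells* of length $w$. A cell $C$ is *positive* if $N(C,t_0)\ge h$, and negative otherwise. Positions beyond the ends of the genome count as negative cells.

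To *trace* a positive cell, examine the cells to its right at offsets $x_1=1$, $x_{i+1}=x_i+\lceil x_i/2\rceil$, until one is negative. Bisect between that cell and the last positive one to find a positive cell with a negative right neighbor. Do the same on the left, and return the interval spanned by the two end cells. This examines $O(\log p)$ cells.

Let $K\le p/w$ be a power of two, and divide the genome into $K$ blocks of length $m=p/K$. An interval $J$ *passes the screen* if

$$N(J,t)\ge|J|q_t+\sqrt{mq_t}\quad\text{for some integer }1\le t\le\lceil2\omega\rceil.\tag{1}$$

The margin depends on $m$ and not on $|J|$. This keeps the number of surviving null intervals from doubling as the search descends.

> **Algorithm 1** (Block-wise binary search with counts)
>
> 1. Put the $K$ blocks in a queue.
> 2. While the queue is nonempty, remove an interval $J$ and do the following.
>    - If the first cell of $J$ is positive, trace it and report the result. If the result contains $J$, go to the next interval.
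>    - If $|J|>w$ and $J$ passes the screen, add both halves of $J$ to the queue.
> 3. Output the distinct reported intervals.

The *maximum version* replaces (1) by $\max_{j\in J}|U_j|>\sqrt{2\log m}$. It evaluates a cell by $w$ single-variant comparisons, so all its tests are one-bit tests of maximum type.

### 2.3 Theoretical guarantees

The upper bounds use condition (A), and the lower bound uses condition (B).

**(A)** $\max_i\sum_j\Sigma_{ij}^2\le M$ for a constant $M$.

**(B)** For each $\varepsilon\in(0,1)$ there are an integer $D$ and a number $\lambda>0$, both independent of $p$, such that $\Sigma-(1-\varepsilon)\Gamma-\lambda\mathrm{Id}$ is positive semidefinite for some correlation matrix $\Gamma$ with $\Gamma_{ij}=0$ whenever $|i-j|>D$.

Both conditions hold for matrices with bounded bandwidth and eigenvalues bounded away from zero. They also hold for the two families highlighted by Wang et al., namely $\Sigma_{ij}=(1+|i-j|)^{-\rho}$ with $\rho>1/2$ and $\Sigma_{ij}=\vartheta^{|i-j|}$ with $0<\vartheta<1$. Section S4 verifies this.

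Theorem 1 bounds the family-wise error rate of Algorithm 1. Theorem 2 shows that it is consistent with $p^{\kappa+o(1)}$ tests when $a>1-\kappa$. Theorem 3 shows that when $a<1-\kappa$, no procedure with this budget has nontrivial worst-case power even against the global null.

## 3 Application to dBiRS

Consider dBiRS in the Gaussian model, with bootstrap vectors drawn from $\mathcal N(0,\Sigma)$ independently of $U$. Each comparison of an infinity norm with a critical value is a one-bit test of maximum type. Dynamic thresholds and re-search are adaptive choices of such tests. Under (A) and (B), our results have three consequences.

First, dBiRS reports nothing unless the global test at its central machine rejects. If $\sqrt\gamma+\sqrt r<1$, Theorem 3 applies to that single test. The worst-case power of dBiRS is then at most the size of that test plus $o(1)$, for any number of blocks. Algorithm 1, in contrast, is consistent for every $r>0$ once it has enough blocks.

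Second, we can say how far condition (c) of Wang et al. can be weakened. That condition asks for scores with means of at least a large constant times $\sqrt{\log(p'n)}$, where $n$ is the sample size and $p'$ is the number of variants outside the stronger regions. Their separation condition forces $p'\ge p/2$, so (c) requires $r$ to exceed a large constant. With $p^{o(1)}$ tests of maximum type, the sharp threshold is $r=(1-\sqrt\gamma)^2$. With $p^{o(1)}$ separable tests, it is $(1-\sqrt\gamma)^2$ for $\gamma\le1/4$ and $(1/2-\gamma)_+$ for $\gamma\ge1/4$.

Third, no choice of weights, variant sets or thresholds closes the gap between maxima and counts. Table 1 lists three settings that are equally hard for maxima.

**Table 1.** Exponent of $p$ in the number of tests.

| $(\gamma,r)$ | Coarse-grid scan | Best maximum-type procedure | Best separable procedure |
|---|---|---|---|
| $(0.09,0.25)$ | 0.91 | 0.36 | 0.36 |
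| $(0.36,0.04)$ | 0.64 | 0.36 | 0.20 |
| $(0.49,0.01)$ | 0.51 | 0.36 | 0 |

## 4 Discussion

We have found the exponents governing the number of separable tests, and of maximum-type tests, needed for consistent region detection. Under (A) and (B), unweighted counts on intervals match the exponent of the best weighting scheme designed with full knowledge of the LD.

The results count tests, as Zhang et al. (2023) do. They do not bound arithmetic operations, and they do not cover general quadratic forms, nonlinear statistics of decorrelated scores, or knockoff statistics. We have not transferred them from Gaussian scores to generalized linear models, and (B) excludes singular LD matrices. Our hard instances mix causal and neutral variants, so the lower bound does not cover the smaller class in which every variant of a region is strong. The constants in Algorithm 1 were chosen for the proofs, and we make no claim about its finite-sample performance.

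## Appendix: Theoretical Guarantees

### A.1 Family-wise error rate control

**Theorem 1.** *Assume (A). For all large $p$, every $\theta$ and either version of Algorithm 1, the probability that some reported interval contains no variant with $\theta_j\ne0$ is at most $1/p$.*

This control holds in the presence of signals as well as under the global null.

### A.2 Detection accuracy analysis

**Theorem 2.** *Assume (A). Fix $0\le\kappa<1$ and let $K=p^{\kappa+o(1)}$. If $a(\gamma,r)>1-\kappa$, then with probability tending to one, uniformly over $\Theta(\gamma,r)$, Algorithm 1*

1. *reports exactly one interval for each true region and no others, with every endpoint in error by at most $w$;*
2. *uses at most $(K+\ell)\log^3p$ tests, each with $O(\log p)$ bits.*

*If $a_\infty(\gamma,r)>1-\kappa$, the same holds for the maximum version, with at most $w(K+\ell)\log^3p$ one-bit tests.*

Since $w/p^\gamma\to0$, the first conclusion implies consistency. Stopping the algorithm at $w(K+\bar\ell)\log^3p$ tests gives a deterministic budget of $p^{\kappa+o(1)}$.

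### A.3 Lower bound on the number of tests

**Theorem 3.** *Assume (B). Consider procedures that use at most $Q$ separable tests with $b\ge1$ bits each, where $Qb\le p^{\kappa+o(1)}$. They may depend on $\Sigma$, $\gamma$ and $r$. Suppose that either*

1. *$\kappa<1-a(\gamma,r)$; or*
2. *$\kappa<1-a_\infty(\gamma,r)$ and all tests are of maximum type.*

*Then there is a prior on the one-region members of $\Theta(\gamma,r)$ under which, uniformly over these procedures,*

$$\mathbb P(\hat I\ne\emptyset)\le\mathbb P_{\theta=0}(\hat I\neq\emptyset)+o(1)\qquad\text{and}\qquad\mathbb E\,\mathcal J(\hat I,I^*)\to0.$$

When $\Sigma$ has bounded bandwidth, the hard means can also be taken of the regression form $\Sigma\beta$, with $\beta$ supported on the causal variants (Remark 1). Theorems 2 and 3 together give the main conclusion.

**Corollary 1.** *Assume (A) and (B). The infimum of the $\kappa\ge0$ for which some consistent procedure uses at most $p^{\kappa+o(1)}$ separable tests, each with $p^{o(1)}$ bits, is $\{1-a(\gamma,r)\}_+$. For tests of maximum type it is $\{1-a_\infty(\gamma,r)\}_+$.*

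## Supplementary Material

For $\tau\in\{1/2,1\}$ define

$$a_\tau=\max_{0\le z\le\sqrt\gamma}\left\{\frac{\gamma-z^2}{\tau}+(z+\sqrt r)^2\right\}.\tag{2}$$

The maximizer is $\min(\sqrt r,\sqrt\gamma)$ for $\tau=1/2$ and $\sqrt\gamma$ for $\tau=1$. Hence $a_{1/2}=a(\gamma,r)$ and $a_1=a_\infty(\gamma,r)$.

### S1 Technical lemmas

Under (A), the Cauchy–Schwarz inequality gives, for every index set $A$,

$$\sum_{i,j\in A}|\Sigma_{ij}|\le\sqrt M\,|A|^{3/2}.\tag{3}$$

**Lemma 1.** *Assume (A). For every index set $A$ and $t>0$,*

$$\operatorname{Var}\#\{j\in A:|Z_j|>t\}\le M|A|q_t.$$

*For nonempty $A$, fixed signs $\eta_j$ and $u\ge0$,*

$$\mathbb P\Big[\#\{j\in A:\eta_jZ_j>u\}<\tfrac12|A|\bar\Phi(u)\Big]\le4(1+u)^2\sqrt{\frac M{|A|}}+\frac{4M}{|A|\bar\Phi(u)}.$$

*Proof.* Let $f$ have coefficients $f_n$ in the orthonormal Hermite basis. For standard jointly normal $Y,Y'$ with correlation $\varrho$, Mehler's formula gives

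$$\operatorname{Cov}\{f(Y),f(Y')\}=\sum_{n\ge1}f_n^2\varrho^n\le f_1^2|\varrho|+\varrho^2\,\mathbb Ef(Y)^2.$$

For $f(x)=\mathbf 1\{|x|>t\}$ we have $f_1=0$, and the first claim follows from (A). For $f(x)=\mathbf 1\{x>u\}$, Mills' ratio gives $f_1=\varphi(u)\le(1+u)\bar\Phi(u)$. Now use (3), (A) and Chebyshev's inequality. ∎

In the next two lemmas, $P_v$ is a distribution on a finite set, indexed by $v\in\mathbb R^p$. We write $F(v)=(\sqrt{P_v(\pi)})_\pi$, a Euclidean unit vector. Recall that $\mathrm{TV}(P_v,P_{v'})\le\|F(v)-F(v')\|$. Inequality (4) below is due to Bar-Yossef et al. (2004) and (5) to Jayram (2009). We include their proofs for completeness.

**Lemma 2.** *Suppose that $P_v(\pi)=\prod_Xf_{\pi,X}(v_X)$ with nonnegative factors, where $X$ runs over the parts of a partition of the variants. Given $v$ and $v'$, let $v^X$ equal $v'$ on $X$ and $v$ elsewhere. Then*

$$\|F(v^X)-F(v)\|^2\le2\|F(v')-F(v)\|^2\quad\text{for each part }X,\tag{4}$$

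$$\|F(v')-F(v)\|^2\le4\sum_X\|F(v^X)-F(v)\|^2.\tag{5}$$

*Proof.* For a union of parts $A$, write $F_A=F(v^A)$ and $\delta(A)=\|F_A-F_\emptyset\|^2$. The arithmetic–geometric mean inequality, applied for each $\pi$, gives

$$\langle F_X,F(v)\rangle+\langle F(v'),F_{X^c}\rangle\ge2\langle F(v'),F(v)\rangle.$$

All these vectors have unit length, so (4) follows.

For disjoint $A,A'$, the product form gives $\langle F_A,F_{A'}\rangle=\langle F_{A\cup A'},F_\emptyset\rangle$. Hence, for disjoint $A_1,\dots,A_n$,

$$\sum_{i<j}\delta(A_i\cup A_j)=\sum_{i<j}\|F_{A_i}-F_{A_j}\|^2\le n\sum_i\delta(A_i).$$

For even $n$, a uniform perfect matching contains each pair with probability $1/(n-1)$. So the sets can be merged in pairs while multiplying $\sum\delta$ by at most $n/(n-1)$. Add empty parts until their number is a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

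**Lemma 3.** *Let $P_v$ be the law of a finite-valued function $T(v+\sigma\xi)$, where $\xi\sim\mathcal N(0,\mathrm{Id})$. Suppose that $T$ takes at most $2^B$ values whenever its arguments outside a set $X$ are fixed. Then, for every $v$,*

$$\sum_{j\in X}\|\partial_jF(v)\|^2\le B/\sigma^2.$$

*Proof.* Each $P_v(\pi)$ is either identically zero or smooth and positive in $v$. In the latter case, $\partial_jP_v(\pi)=P_v(\pi)\mathbb E(\xi_j\mid T=\pi)/\sigma$. By Jensen's inequality,

$$4\sigma^2\sum_{j\in X}\|\partial_jF(v)\|^2=\mathbb E\|\mathbb E(\xi_X\mid T)\|^2\le\mathbb E\|\mathbb E(\xi_X\mid T,\xi_{X^c})\|^2.$$

Let $E$ be an event of positive probability determined by $\xi_X$, and put $u=\mathbb E(\xi_X\mid E)$. Then

$$e^{\|u\|^2}\le\mathbb E(e^{\langle u,\xi_X\rangle}\mid E)\le e^{\|u\|^2/2}/\mathbb P(E),$$

so $\|u\|^2\le2\log\{1/\mathbb P(E)\}$. Apply this to the events $\{T=\pi\}$ with $\xi_{X^c}$ fixed. The last expectation in the first display is then at most twice the conditional entropy of $T$, hence at most $2B\log2$. ∎

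**Lemma 4.** *Let $f$ be a continuously differentiable map from $\mathbb R$ to a Euclidean space, and let $Y\sim\mathcal N(0,1)$. For every real $u$,*

$$\mathbb E\|f(u)-f(Y)\|^2\le2\{1+|u|/\varphi(u)\}\,\mathbb E\|f'(Y)\|^2.$$

*Proof.* By Cauchy–Schwarz, $\|f(y)-f(0)\|^2\le y\int_0^y\|f'(t)\|^2dt$ for all real $y$. At $y=u$, the right side is at most $\{|u|/\varphi(u)\}\mathbb E\|f'(Y)\|^2$. At $y=Y$, its expectation equals $\mathbb E\|f'(Y)\|^2$, because $\int_{|t|}^\infty y\varphi(y)dy=\varphi(t)$. Combine these two bounds. ∎

### S2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\mathcal E$ be the event that every cell has fewer than $h$ indices with $|Z_j|>t_0$. If $\mathcal E$ fails, some signed sum of $h$ noise coordinates in one cell exceeds $ht_0$. By (3), a given sum does so with probability at most

$$\exp\big(-t_0^2\sqrt{h/M}/2\big)=p^{-6}.$$

For large $p$, the number of these sums in one cell is at most

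$$(2ew/h)^h\le(8ed)^h\le d^{2h}\le p^4.$$

Thus $\mathbb P(\mathcal E^c)\le1/p$. On $\mathcal E$, a cell on which $\theta$ vanishes is negative. Every reported interval contains a positive cell, which proves the theorem. ∎

**Proof of Theorem 2.** We may assume $r\le1$. Indeed, $\Theta(\gamma,r)$ shrinks as $r$ grows, and $a(\gamma,1)=a_\infty(\gamma,1)>1$. Call a dyadic interval with length between $w$ and $m$ a *node*.

*Step 1: tracing is correct on $\mathcal E$.* A cell inside a region has at least $2h$ strong variants. More than $h$ of them satisfy $|U_j|\ge\sqrt r\,\omega-t_0>t_0$, so the cell is positive. The positive cells therefore form exactly $\ell$ runs, whose endpoints are within $w$ of those of the regions.

A run has at most $L_{\max}/w+2$ cells, and two runs are separated by at least $L_{\max}/w-2$ negative cells. A tracing step that starts inside a run advances by at most $L_{\max}/(2w)+2$ cells. For large $p$ it cannot jump a gap. Tracing thus returns exactly the run in which it started. It remains to bound the cost and to show that every run is reached.

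*Step 2: cost.* Let $J$ be a node disjoint from $I^*$. By Lemma 1 and Chebyshev's inequality, it satisfies the inequality in (1) at a given $t$ with probability at most $M|J|/m$. It passes the maximum screen with probability at most $|J|/m$. Sum over nodes, thresholds and the $O(\log p)$ levels. The expected number of passing nodes disjoint from $I^*$ is $O(K\log^{3/2}p)$.

On $\mathcal E$, a node inside a region is never split. At each level, at most $2\ell$ nodes meet both $I^*$ and its complement. Each visited node costs $O(\log p)$ tests, or $O(w\log p)$ in the maximum version. Markov's inequality now gives the stated bounds with probability $1-O(\log^{-1/2}p)$.

*Step 3: every run is reached.* Put $\gamma_0=\min(\gamma,1-\kappa)$. Each region contains a node $J_0$ with $|J_0|\ge\min(m,p^\gamma/4)=p^{\gamma_0+o(1)}$. It suffices to show that every node containing $J_0$ passes the screen. In that case, either the search visits $J_0$, or it stops at an ancestor lying inside a reported run. Either way, on $\mathcal E$, the run of this region is reported.

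We have $a(\gamma_0,r)>1-\kappa$. This is the hypothesis if $\gamma_0=\gamma$, and otherwise it follows from $a(\gamma_0,r)>\gamma_0$. By (2) and continuity, there are constants $0\le z<\sqrt{\gamma_0}$ and $\eta>0$ with

$$\gamma_0-z^2>\tfrac12\{1-\kappa-(z+\sqrt r)^2\}+2\eta.\tag{6}$$

Set $t=\lceil(z+\sqrt r)\omega\rceil\le\lceil2\omega\rceil$ and $u=t-\sqrt r\,\omega\ge0$. Then

$$q_t=p^{-(z+\sqrt r)^2+o(1)},\qquad\bar\Phi(u)=p^{-z^2+o(1)}.$$

Fix a node $J\supseteq J_0$, and let $\nu$ be its number of strong variants. For large $p$,

$$\nu\ge|J\cap I^*|/d-\bar\ell\ge|J\cap I^*|/(2d)\ge p^{\gamma_0-o(1)}.$$

Apply the second part of Lemma 1 to these variants with the signs of $\theta_j$, and the first part to $J\setminus I^*$. For some constant $c>0$, with probability $1-O(p^{-c})$,

$$N(J\cap I^*,t)\ge\tfrac12\nu\bar\Phi(u),\qquad N(J\setminus I^*,t)\ge|J\setminus I^*|q_t-p^\eta\sqrt{mq_t}.$$

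On this event,

$$N(J,t)-|J|q_t\ge\tfrac12\nu\bar\Phi(u)-2d\nu q_t-p^\eta\sqrt{mq_t}\ge\sqrt{mq_t}.$$

The last inequality uses $dq_t/\bar\Phi(u)\le p^{-r+o(1)}$ and (6). A union bound over $O(\bar\ell\log p)=p^{o(1)}$ nodes completes the proof for counts.

For the maximum version, the same two cases give $a_\infty(\gamma_0,r)>1-\kappa$. Hence $z=(\sqrt{1-\kappa}-\sqrt r)_+<\sqrt{\gamma_0}$. Apply Lemma 1 to the strong variants of $J_0$ with $u=(\sqrt{2\log m}-\sqrt r\,\omega)_+$, for which $\bar\Phi(u)=p^{-z^2+o(1)}$. With probability $1-O(p^{-c})$, one of them has $|U_j|>\sqrt{2\log m}$. Then every node containing $J_0$ passes, and a union bound over regions finishes the proof. ∎

### S3 Proof of Theorem 3

Take $\tau=1/2$ in case 1 and $\tau=1$ in case 2. Let $a'$ denote (2) with $r$ replaced by $r'=r/(1-\varepsilon)$. Choose $\varepsilon>0$ so small that $\kappa+a'<1$, and take $D,\lambda,\Gamma$ from (B). Constants $C$ below do not depend on $p$ or on the procedure.

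*Step 1: the prior.* Let

$$L=\lceil p^\gamma\rceil,\qquad H=\lfloor p/L\rfloor,\qquad k=\lfloor L/(4D+2)\rfloor,$$

so that $k\le p^\gamma$ and $Hk\ge p/C$. Choose $H$ disjoint intervals of length $L$, called *slots*. In each slot, cut the first $2k(2D+1)$ variants into $2k$ *windows* of length $2D+1$. The center of window $j$ in slot $s$ is the *site* $(s,j)$.

Let $I^*$ be a uniformly random slot. Set $\theta=\sqrt r\,\omega$ on a uniformly random $k$-subset of its sites, and $\theta=0$ elsewhere. Any $d$ consecutive variants of the slot contain at least $d/(2D+1)-3$ sites. So requirement 3 fails with probability at most $L\,2^{3-d/(2D+1)}\to0$. Conditioning on that requirement changes all probabilities by $o(1)$, and we may work with the unconditioned prior.

By (B), we can write $Z=\sqrt{1-\varepsilon}\,\widetilde W+\sqrt\lambda\,\xi+V$ with independent centered Gaussian vectors, where $\widetilde W\sim\mathcal N(0,\Gamma)$ and $\xi\sim\mathcal N(0,\mathrm{Id})$. Condition on $V$ and on the procedure's randomness. Coordinatewise shifts and rescalings can be absorbed into the maps $g_j$. It therefore suffices to prove uniform bounds for deterministic procedures with input

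$$\theta'+\widetilde W+\sigma\xi,\qquad\sigma^2=\lambda/(1-\varepsilon),$$

where $\theta'$ equals $\mu=\sqrt{r'}\,\omega$ on the chosen sites and zero elsewhere.

For a site $x$, let $e_x$ be the coordinate vector and $c_x=\Gamma e_x$. The vector $c_x$ is supported on the window of $x$, equals one at $x$, and satisfies $\|c_x\|^2\le2D+1$. If $W\sim\mathcal N(0,\Gamma)$, its values $W_x$ at the sites are independent standard normals. They are also independent of $W-\sum_xW_xc_x$. Write

$$W[x\to u]=W+(u-W_x)c_x.$$

*Step 2: hiding each signal in a group.* Draw independent standard normals $y_1,\dots,y_k$ and set

$$\rho_i=\exp\{(|y_i|+\mu)^2/2\},\qquad S=\sum_i\rho_i^\tau,\qquad n_i=\lceil k\rho_i^\tau/S\rceil.$$

Then $\sum_in_i\le2k$. Given $y$, draw uniformly a sequence $G=(G_1,\dots,G_k)$ of disjoint subsets of $\{1,\dots,2k\}$ with $|G_i|=n_i$. Draw $j_i$ uniformly from $G_i$ for each $i$, and a uniform slot $s$, all conditionally independently. Put $x_i=(s,j_i)$. Finally, draw an independent $W\sim\mathcal N(0,\Gamma)$ and define

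$$v=W+\sum_{i=1}^k\{(y_i-W_{x_i})c_{x_i}+\mu e_{x_i}\}.\tag{7}$$

Given $y$, the law of $(j_1,\dots,j_k)$ is invariant under permutations of $\{1,\dots,2k\}$. It is thus a uniform sequence of distinct indices, independent of $y$. Replacing the values $W_{x_i}$ by the $y_i$ preserves the law $\mathcal N(0,\Gamma)$. Consequently $(s,v+\sigma\xi)$ has the joint law of the slot and the input under the prior. On the other hand, $W+\sigma\xi$ is a null input, independent of $s$.

Let $\mathcal Y$ be the event that $\max_i|y_i|\le\sqrt\gamma\,\omega$ and $S\le\omega^2p^{\tau a'}$. The first requirement fails with probability at most $2k\bar\Phi(\sqrt\gamma\,\omega)=O(1/\omega)$. Moreover,

$$\mathbb E\Big[S;\ \max_i|y_i|\le\sqrt\gamma\,\omega\Big]\le p^\gamma\,\omega\max_{0\le z\le\sqrt\gamma}p^{-z^2+\tau(z+\sqrt{r'})^2}=\omega p^{\tau a'}.$$

By Markov's inequality, $\mathbb P(\mathcal Y^c)=O(1/\omega)$.

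*Step 3: an enlarged transcript.* Fix $(y,G)$. Let $X_i$ be the set of the $Hn_i$ sites $(s',j)$ with $j\in G_i$ and $s'$ any slot. Let $X_i'$ consist of the other variants in their windows. These $2k$ sets, together with the set of remaining variants, partition the genome. The partition does not involve $s$ or the $j_i$.

In case 1, record for every test its partial result $\bigoplus_{j\in X}g_j(\cdot)$ on each part $X$. In case 2, record for every test its value and the least index attaining the maximum. Call the record the *transcript*. It determines all answers, hence all tests performed and the output.

In both cases, the inputs giving a fixed transcript form a product set over the parts. In case 1, each part must produce its recorded partial results. In case 2, each recorded maximum and index impose a separate constraint on each coordinate. Let $P_f$ be the law of the transcript on input $f+\sigma\xi$, for fixed $f\in\mathbb R^p$, and put $F(f)=\sqrt{P_f}$. Since $\xi$ has independent coordinates, Lemma 2 applies.

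Let $B=Q(2b+\log_2p)\le p^{\kappa+o(1)}$ and

$$E_i=\mathbb E_W\sum_{j\in X_i\cup X_i'}\|\partial_jF(W)\|^2.$$

In case 1, fix the input outside $X_i\cup X_i'$. By induction over the tests, the transcript is determined by the partial results on these two parts. It therefore takes at most $2^{2Qb}$ values. In case 2, there are at most $(p2^b)^Q$ transcripts altogether. Lemma 3 gives

$$\max_iE_i\le B/\sigma^2\ \text{ in case 1},\qquad\sum_iE_i\le B/\sigma^2\ \text{ in case 2}.\tag{8}$$

This is the source of the difference between the two exponents.

*Step 4: reduction to one site at a time.* Put $\Delta_x(u)=\|F(W[x\to u])-F(W)\|^2$. By (7), the vector $v$ agrees with

- $W[x_i\to y_i+\mu]$ on $X_i$;
- $W[x_i\to y_i]$ on $X_i'$;
- $W$ on the remaining part.

Apply (5) to $W$ and $v$. Then bound each term by (4), using the corresponding vector in this list. This gives

$$\|F(v)-F(W)\|^2\le8\sum_{i=1}^k\{\Delta_{x_i}(y_i+\mu)+\Delta_{x_i}(y_i)\}.\tag{9}$$

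Each term on the right moves a site together with its neighbors, in the direction that the noise itself takes. This is why LD does not affect the exponent.

For a fixed site $x$, the function $u\mapsto F(W[x\to u])$ depends only on $W-W_xc_x$, which is independent of $W_x$. Apply Lemma 4 conditionally with $Y=W_x$, and then Cauchy–Schwarz:

$$\mathbb E_W\Delta_x(u)\le2(2D+1)\Big\{1+\frac{|u|}{\varphi(u)}\Big\}\,\mathbb E_W\sum_{|j-x|\le D}\|\partial_jF(W)\|^2.$$

On $\mathcal Y$, the factor in braces is at most $C\omega\rho_i$ whenever $|u|\le|y_i|+\mu$. Given $(y,G)$, the site $x_i$ is uniform on $X_i$ and independent of $W$. Averaging (9) therefore gives, on $\mathcal Y$,

$$\mathbb E\big[\|F(v)-F(W)\|^2\mid y,G\big]\le C\omega\sum_{i=1}^k\frac{\rho_iE_i}{Hn_i}\le\frac{C\omega S}{Hk}\sum_{i=1}^k\rho_i^{1-\tau}E_i.\tag{10}$$

*Step 5: conclusion.* By (8), the last sum is at most $BS/\sigma^2$ in case 1 and at most $B/\sigma^2$ in case 2. In both cases, (10) is at most

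$$C\omega BS^{1/\tau}/p\le C\omega^5Bp^{a'-1}\le p^{\kappa+a'-1+o(1)}.$$

Compare the law of $(s,\text{output})$ on input $v+\sigma\xi$ with its law on input $W+\sigma\xi$. By convexity of total variation and Cauchy–Schwarz, their distance is at most

$$\mathbb E\,\mathrm{TV}(P_v,P_W)\le\mathbb P(\mathcal Y^c)+p^{(\kappa+a'-1)/2+o(1)}\to0.$$

This proves the bound on power. Under the second law, $\hat I$ is independent of the slot $I^*$. The index $\mathcal J(\hat I,I^*)$ is zero if $\hat I$ is empty, and at most $|\hat I\cap I^*|/|\hat I|$ otherwise. Its average over the $H$ disjoint slots is therefore at most $1/H\to0$. The total variation bound transfers this to the prior. ∎

**Remark 1.** Suppose that $\Sigma$ has bandwidth $D$ and eigenvalues at least $\lambda_0>0$. Take $\lambda=\varepsilon<\lambda_0$ and $\Gamma=(\Sigma-\varepsilon\mathrm{Id})/(1-\varepsilon)$. Let $\beta$ equal $\sqrt r\,\omega$ on the chosen sites and zero elsewhere. Then $\theta=\Sigma\beta$ is supported in the slot and has the same values at the sites as before. For this mean, $v$ agrees with $W[x_i\to y_i+(1-\varepsilon)\mu]$ on $X_i'$, and the rest of the proof is unchanged.

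**Remark 2.** Wang et al. (2025) require a nonzero signal at every point of a region. Giving mean $1/p$ to the zero-mean variants of the slot changes the law of $U$ by $O(p^{-1/2})$ in total variation, since $\Sigma\succeq\lambda\mathrm{Id}$. Theorem 3 therefore also holds if $\theta$ must be nonzero throughout the region.

### S4 Verification of the conditions

Condition (A) is immediate for the examples in Section 2.3. For a matrix of bounded bandwidth with eigenvalues at least $\lambda_0$, condition (B) holds with $\lambda=\min(\lambda_0,\varepsilon)$ and $\Gamma=(\Sigma-\lambda\mathrm{Id})/(1-\lambda)$.

The other two examples have $\Sigma_{ij}=c(|i-j|)$, where $c(0)=1$ and $c$ is strictly convex and decreases to zero. Summing by parts twice gives Pólya's representation

$$\Sigma=\sum_{n\ge1}\alpha_nT_n,\qquad\alpha_n=n\{c(n-1)-2c(n)+c(n+1)\}>0,\qquad\sum_n\alpha_n=1.$$

Here $(T_n)_{ij}=(1-|i-j|/n)_+$ is the correlation matrix of a moving average, and $T_1=\mathrm{Id}$. Choose $D\ge1$ with $\sum_{n>D}\alpha_n\le\varepsilon/2$, and let $\lambda=\min(\alpha_1,\varepsilon/2)$. The matrix $\sum_{n\le D}\alpha_nT_n-\lambda\mathrm{Id}$ is banded and positive semidefinite, with constant diagonal at least $1-\varepsilon$. Dividing it by that constant gives the required $\Gamma$. ∎
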